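# Doubly Robust Proximal Inference for the Odds Ratio without Bridge Functions or Completeness

Claude

*Autonomous unpublished manuscript*

## Summary

When sampling depends on the outcome, one latent factor can both confound the treatment and determine who is studied. Li et al. (2022b) estimate a homogeneous odds ratio in this setting from two proxies of the factor. Their estimator is valid if one of two confounding bridge functions exists, is correctly modelled, and is made unique by a completeness condition. We show that double robustness needs neither bridge functions nor completeness. We use annihilators, which are observable functions with mean zero given the confounders. The odds ratio is identified whenever the informative annihilators outnumber the directions in which completeness fails. The earlier conditions give one against zero, and a tie is not enough. If the inequality holds in either of two finite-dimensional working spaces, a single explicit estimator is asymptotically normal, with the same variance estimator in both cases. Under a boundedness condition, we prove that annihilators are necessary for regular estimation and derive the efficiency bound. With $d$-level proxies and a $K$-level factor, bridge methods generically need $K\le d$. We obtain identification at every table with full-rank blocks exactly when $K<3d/2$, and identification and efficient estimation at almost every law exactly when $K\le 2d-2$. For a continuous outcome, $K^2+1$ treatment levels give identification with no proxies, and $K^2$ levels need not.

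*Some key words:* completeness; negative control; outcome-dependent sampling; rank minimization; semiparametric efficiency.

## 1. Introduction

In case-control and test-negative studies, an unrecorded trait such as the tendency to seek care may influence treatment, outcome and enrolment together. Gabriel et al. (2022) call this confounded outcome-dependent sampling and give bounds on causal effects. Proximal causal inference seeks point identification from a pair of proxies of the trait (Miao et al., 2018; Cui et al., 2024).

Li et al. (2022a) brought the proximal approach to such designs through a treatment confounding bridge function. Li et al. (2022b) added an outcome confounding bridge function and combined the two into a doubly robust estimator of a homogeneous odds ratio. Each route requires a bridge function to exist and to be the only solution of an observed integral equation. These requirements are restrictive. Both bridges fail to exist in an ordinary logistic model with normal proxies (Example 1). Both generically fail to exist when a categorical confounder has more levels than either proxy.

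Other work relaxes parts of this framework. Kallus et al. (2021), Bennett et al. (2023) and Zhang et al. (2023) allow nonunique bridge functions, but still assume that they exist. Ghassami et al. (2023) do without identified bridges and obtain bounds. Liu et al. (2024) estimate a homogeneous odds ratio by two-stage regression, using parametric models and a location-shift assumption on the confounder. Spectral and mixture methods recover latent structure from proxies of full rank or from a third conditionally independent measurement (Kuroki & Pearl, 2014; Deaner, 2022; Mazaheri et al., 2025; Saha et al., 2026).

In this paper we keep the structural assumptions of Li et al. (2022b) and weaken their bridge and completeness assumptions to an inequality between two dimensions. Theorem 2 shows that this inequality identifies the odds ratio and is sharp. Theorem 3 gives exact thresholds for categorical confounders, and Theorem 4 characterizes when regular estimation is possible. Theorem 5, the main estimation result, gives doubly robust inference under the inequality. Section 4 treats treatments and outcomes that are not binary.

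Several ingredients are borrowed. The odds ratio factorization is due to Chen (2007), and products of residuals under an odds ratio tilt underlie the doubly robust estimators of Tchetgen Tchetgen et al. (2010) for measured confounders. Removing a latent variable by functions of conditional mean zero is the functional differencing of Bonhomme (2012), who takes the conditional law to be parametric. Our use of trailing singular vectors follows the literature on rank tests (Robin & Smith, 2000; Kleibergen & Paap, 2006). Our inequality resembles the majority and plurality rules for invalid instruments and proxies (Kang et al., 2016; Guo et al., 2018; Jung, 2026). Those rules compare several candidate variables, whereas we have one valid but incomplete pair. Proofs are in the Supplementary Material.

## 2. Identification and estimation under a homogeneous odds ratio model

### 2.1. Notation and setup

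Let $A$ and $Y$ be a binary treatment and outcome, $X$ measured covariates, $U$ latent factors, $Z$ and $W$ proxies, and $S$ the selection indicator. All take values in Euclidean spaces. We observe $n$ independent copies of $O=(A,Y,Z,W,X)$ given $S=1$. Sections 2 and 3 maintain the following conditions from Li et al. (2022b).

**Model 1 (Homogeneous odds ratio).** For an unknown function $\eta$,
$$\operatorname{logit}P(Y=1\mid A,U,X)=\beta_0A+\eta(U,X).$$

**Assumption 1 (Selection).** The ratio $P(S=1\mid Y=1,A=a,U,X)/P(S=1\mid Y=0,A=a,U,X)$ does not depend on $a$.

**Assumption 2 (Proximal independence).** $W\perp\!\!\!\perp A\mid U,X,Y,S$ and $Z\perp\!\!\!\perp(Y,W,S)\mid A,U,X$.

We also suppose that all four values of $(A,Y)$ have positive probability given $(U,X,S=1)$. Under consistency and ignorability given $(U,X)$, the parameter $\beta_0$ is the causal log odds ratio in every stratum.

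From now on $P$ and $E$ are conditional on $S=1$, and $\mathbb P_n$ is the sample mean. Put $V=(A,Z)$ and $T=(Y,W)$. Let $f(\cdot\mid u,x)$ be the law of $V$ given $(Y=0,U=u,X=x)$, and let $g(\cdot\mid u,x)$ be the law of $T$ given $(A=0,U=u,X=x)$.

**Lemma 1 (Factorization).** *For a normalizing function $\omega$ with values in $[e^{-|\beta_0|},e^{|\beta_0|}]$,*
$$P(dv,dt\mid u,x)=\omega(u,x)\,e^{\beta_0ay}f(dv\mid u,x)\,g(dt\mid u,x).\tag{1}$$
*Conversely, every law of this form with positive $(A,Y)$ cells satisfies Model 1 and Assumptions 1 and 2 with $S\equiv1$.*

### 2.2. Proximal identification of $\beta_0$ in Li et al. (2022b)

The treatment and outcome confounding bridge functions, which we take to be square-integrable, solve
$$E\{q^\dagger(a,Z,X)\mid A=a,U,X,Y=0\}=1/P(A=a\mid U,X,Y=0),\tag{2}$$
$$E\{h^\dagger(a,W,X)\mid A=a,U,X,Y=0\}=\frac{P(Y=1\mid A=a,U,X)}{P(Y=0\mid A=a,U,X)}.\tag{3}$$
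To recover $q^\dagger$, Li et al. assume that, among the controls of each arm, no nonzero function of $(Z,X)$ has mean zero given $(W,X)$. To recover $h^\dagger$, they assume the same with $Z$ and $W$ exchanged. Their Theorem 5 expresses $\beta_0$ by a formula that is correct if either (2) or (3) holds. Their Theorem 7 gives consistency and asymptotic normality if one bridge is correctly modelled and its completeness condition holds.

### 2.3. A doubly robust closed form without bridge functions

**Definition 1 (Annihilators).** For square-integrable $q(V,X)$ and $h(T,X)$, write $\bar q=E(q\mid U,X,Y=0)$ and $\bar h=E(h\mid U,X,A=0)$. We call $q$ a *treatment annihilator* if $\bar q=0$, and $h$ an *outcome annihilator* if $\bar h=0$.

Bridge functions produce the annihilators
$$q_a=I(A=a)q^\dagger(a,Z,X)-1,\qquad h_a=Y-(1-Y)e^{-\beta_0a}h^\dagger(a,W,X).\tag{4}$$
These are special: $q_a$ is constant in one arm, and $h_a$ is constant among cases. A general annihilator may use the proxy in both groups.

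**Theorem 1 (Doubly robust closed form).** *For square-integrable vectors $q(V,X)$ and $h(T,X)$ of equal length,*
$$E(e^{-\beta_0AY}q^{\mathrm T}h)=E(\omega\,\bar q^{\mathrm T}\bar h).\tag{5}$$
*If either vector consists of annihilators and $E(AYq^{\mathrm T}h)\ne0$, then*
$$\beta_0=\log\frac{-E(AYq^{\mathrm T}h)}{E\{(1-AY)q^{\mathrm T}h\}}.\tag{6}$$

The doubly robust estimating function of Li et al. (2022b) is exactly $e^{-\beta_0AY}c(X)(q_1h_1-q_0h_0)$. Their Theorem 5 is therefore an instance of (5).

**Example 1 (No bridge exists).** Omit $X$. In the target population let $U$ be standard normal. Let $A$, $Y$ and $S$ follow logistic regressions with linear predictors $\alpha(U)$, $\beta_0A+\eta(U)$ and $\gamma Y+\sigma(U)$. Here $\alpha,\eta,\sigma$ are affine, $\eta$ and $\sigma$ are nonconstant, and $\beta_0\gamma\ne0$. Let $Z$ and $W$ equal $U$ plus independent standard normal errors. After selection, the odds of treatment among controls and the odds of the outcome among the untreated are
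$$e^{\alpha(u)}\frac{1+e^{\eta(u)}}{1+e^{\beta_0+\eta(u)}},\qquad e^{\gamma+\eta(u)}\frac{1+e^{\sigma(u)}}{1+e^{\gamma+\sigma(u)}}.$$
Both functions and their reciprocals have poles in the complex plane. The left sides of (2) and (3) are Gaussian convolutions that converge for almost every real $u$, so they extend to entire functions. Hence neither equation has a solution, in either arm.

Let $\Phi$ be the linear map sending $e^{cu}$ to $e^{cz-c^2/2}$, so that $E\{\Phi[s](Z)\mid A,Y,U\}=s(U)$, and likewise for $W$. Then
$$q=A\,\Phi[1+e^{\beta_0+\eta}](Z)-(1-A)\,\Phi[e^{\alpha}+e^{\alpha+\eta}](Z),$$
$$h=Y\,\Phi[1+e^{\gamma+\sigma}](W)-(1-Y)\,\Phi[e^{\gamma+\eta}+e^{\gamma+\eta+\sigma}](W)$$
are exact annihilators, and $E(AYqh)>0$.

### 2.4. New proximal identification results

Annihilators are defined through $U$. Without completeness, other functions may imitate them in the observed data. We now show how many imitations can be tolerated.

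Choose linear *working spaces* $\mathcal F$ and $\mathcal G$ of square-integrable functions of $(V,X)$ and of $(T,X)$, closed under multiplication by $A$ and by $Y$ respectively. They may be infinite-dimensional. Let $\mathcal Q$ be the space of treatment annihilators in $\mathcal F$, and define the observable spaces
$$\mathcal S=\{q\in\mathcal F:E\{(1-Y)qh\}=0\text{ for all }h\in\mathcal G\},$$
$$\mathcal N_b=\{q\in\mathcal F:E(e^{-bAY}qh)=0\text{ for all }h\in\mathcal G\}.$$
Then $\mathcal Q\subset\mathcal N_{\beta_0}$ by (5), and $\mathcal N_b\subset\mathcal S$ for every $b$. Let $Bq$ be the linear functional $h\mapsto E(AYqh)$ on $\mathcal G$, and put
$$r_q=\dim B\mathcal Q,\qquad k_q=\dim(\mathcal S/\mathcal Q),\qquad m_q(b)=\dim B\mathcal N_b,$$
with values in $\{0,1,\dots,\infty\}$. Thus $r_q$ counts the annihilators that are informative about $\beta_0$, and $k_q$ counts the directions in which completeness fails. Exchanging $(A,Z,\mathcal F)$ with $(Y,W,\mathcal G)$ defines $r_h$, $k_h$ and $m_h$.

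When the working spaces have finite bases $\phi$ and $\chi$, write
$$M(b)=E(e^{-bAY}\phi\chi^{\mathrm T}),\qquad M_1=E(AY\phi\chi^{\mathrm T}).$$
Let the columns of $L$ and $R$ be orthonormal bases of the left and right null spaces of $M(\beta_0)$.

**Condition 1 (Rank condition).** The rank of $M(b)$ is minimized only at $b=\beta_0$, and $L^{\mathrm T}M_1R$ has a nonzero entry.

**Theorem 2 (Identification of $\beta_0$).**

*(a) We have $m_q(\beta_0)\ge r_q$, and $m_q(b)\le k_q$ for $b\neq\beta_0$. Hence, if $r_q>k_q$, then $\beta_0$ is identified as the unique maximizer of $m_q$. The same holds with $h$ in place of $q$.*

*(b) For finite-dimensional working spaces, Condition 1 holds if either $r_q>k_q$ or $r_h>k_h$.*

*(c) For all integers $1\le r\le k$, there are working spaces and two laws with the same observed distribution and different values of $\beta_0$, both having $r_q=r_h=r$ and $k_q=k_h=k$.*

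None of these dimensions needs to be known. To recover the conditions of Li et al. (2022b), take
$$\mathcal F=\{cA+(1-A)s(Z,X)\},\qquad \mathcal G=\{cY+(1-Y)s(W,X)\},$$
with $c$ constant and $s$ arbitrary. If (2) and its completeness condition hold, even in the untreated arm alone, then $\mathcal S=\mathcal Q=\operatorname{span}(q_0)$, and so $(r_q,k_q)=(1,0)$. Their outcome conditions likewise give $(r_h,k_h)=(1,0)$. In Example 1, unrestricted working spaces give $r_q\ge1$, and $k_q=0$ because Gaussian convolution is injective. So $\beta_0$ is identified there too.

Categorical variables show what is gained by allowing $k_q>0$. Fix a stratum of $X$. Let $Z$ and $W$ have $d_Z$ and $d_W$ levels, with $d=\min(d_Z,d_W)\ge2$. Let $U$ have at most $K$ levels, and let $f$ and $g$ be strictly positive. Write $P_{ay}$ for the matrix with entries $P(A=a,Y=y,Z=z,W=w)$. With indicator bases,
$$M(b)=\begin{pmatrix}P_{00}&P_{01}\\P_{10}&e^{-b}P_{11}\end{pmatrix}.$$
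Call $b$ *compatible* if some law in this model with log odds ratio $b$ produces the observed table. By Lemma 1, this means that $M(b)=FG^{\mathrm T}$ for entrywise positive matrices $F,G$ with $K$ columns. Up to normalization, the factors $(F,G)$ of $M(\beta_0)$ parametrize the model. "Almost every" refers to Lebesgue measure on these factors.

**Theorem 3 (Exact thresholds).**

*(a) If $K<\operatorname{rank}P_{00}+\frac12\operatorname{rank}P_{11}$, then only $\beta_0$ is compatible and Condition 1 holds. For blocks of full rank this reads $K<3d/2$. If $K\ge3d/2$, some table with four blocks of full rank has more than one compatible value.*

*(b) Suppose that $K\le2d-2$, or that $K=2d-1$ and $d_Z\ne d_W$. Then, for almost every law, only $\beta_0$ is compatible, $M(\beta_0)$ has rank $K$, and Condition 1 holds.*

*(c) If $K=2d-1$ and $d_Z=d_W$, almost every law has at most $d$ compatible values, and a nonempty open set of laws has exactly $d$.*

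*(d) If $K\ge2d$, every real number is compatible with every positive table.*

For comparison, (2) and (3) each impose $K$ linear equations per arm, on $d_Z$ and $d_W$ unknowns respectively. With two $d$-level proxies, both are unsolvable at almost every law once $K>d$.

### 2.5. Estimation and large sample inference

We first show that the existence of annihilators cannot be dispensed with. For bounded $s_1(V,U,X)$ and $s_2(T,U,X)$, the path
$$dP_\epsilon\propto\exp\{\epsilon(AY+s_1+s_2)\}\,dP$$
stays in model (1) and has log odds ratio $\beta_0+\epsilon$. The information for $\beta_0$ along these paths is
$$\mathcal I=\inf_{s_1,s_2}E\big[\{E(AY+s_1+s_2\mid O)\}^2\big].$$
Setting $s_1=0$ keeps $f$ fixed and defines $\mathcal I_f$. Setting $s_2=0$ keeps $g$ fixed and defines $\mathcal I_g$. By the convolution theorem, the reciprocal information bounds from below the asymptotic variance of estimators that are regular along the relevant paths. No such estimator exists when the information is zero (van der Vaart, 1998, Ch. 25).

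**Theorem 4 (Necessity of annihilators and the efficiency bound).** *Suppose that $f$ and $g$ have densities, with respect to fixed probability measures, that are bounded away from zero and infinity.*

*(a) $\mathcal I_f>0$ if and only if some treatment annihilator has $E(AYq\mid T,X)\not\equiv0$. Likewise, $\mathcal I_g>0$ if and only if some outcome annihilator has $E(AYh\mid V,X)\not\equiv0$.*

*(b) Let $\mathcal E$ be the closed span of the square-integrable products $e^{-\beta_0AY}qh$ of a treatment annihilator and an outcome annihilator. Then $\mathcal I=E(\varphi_{\rm eff}^2)$, where $\varphi_{\rm eff}$ is the projection of $AY$ on $\mathcal E$.*

A regular estimator that leaves one side unrestricted therefore needs an annihilator on the other side, even if that other side is known exactly.

We now construct the estimator. Take finite bases $\phi,\chi$ and a compact interval $\Theta$ containing $\beta_0$. Let $\hat M(b)=\mathbb P_n(e^{-bAY}\phi\chi^{\mathrm T})$, and let $\Delta_j(M)$ be the Frobenius distance from $M$ to the matrices of rank at most $j$.

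1. Let $\hat\rho$ be the least $j$ with $\min_{b\in\Theta}\Delta_j\{\hat M(b)\}\le n^{-1/3}$. Let $\tilde\beta$ minimize $\Delta_{\hat\rho}\{\hat M(b)\}$ over $\Theta$.
2. Let $\hat L$ and $\hat R$ hold all the left and right singular vectors of $\hat M(\tilde\beta)$ after the first $\hat\rho$. Put $\hat\xi(b)=e^{-bAY}(\hat L^{\mathrm T}\phi)\otimes(\hat R^{\mathrm T}\chi)$.
3. Compute $\hat c=[\mathbb P_n\{\hat\xi(\tilde\beta)\hat\xi(\tilde\beta)^{\mathrm T}\}+n^{-1/4}I]^{-1}\mathbb P_n\{AY\hat\xi(\tilde\beta)\}$.
4. Let $\hat\beta$ solve $\hat c^{\mathrm T}\mathbb P_n\hat\xi(b)=0$, which is linear in $e^{-b}$. If this does not define a unique value, put $\hat\beta=\tilde\beta$.

Let $\xi=e^{-\beta_0AY}(L^{\mathrm T}\phi)\otimes(R^{\mathrm T}\chi)$, and let $\varphi$ be the projection of $AY$ on the span of the components of $\xi$.

**Theorem 5 (Doubly robust inference).** *Suppose that $E(\|\phi\|^4\|\chi\|^4)<\infty$. Suppose also that either $r_q>k_q$ or $r_h>k_h$, or more generally that Condition 1 holds.*

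*(a) We have $E(\varphi)=0$, $E(\varphi^2)>0$, and*
$$n^{1/2}(\hat\beta-\beta_0)=n^{1/2}\,\mathbb P_n\varphi/E(\varphi^2)+o_p(1)\ \rightsquigarrow\ N\{0,1/E(\varphi^2)\}.$$

*(b) $\mathbb P_n[\{\hat c^{\mathrm T}\hat\xi(\hat\beta)\}^2]$ is consistent for $E(\varphi^2)$.*

*(c) Suppose further that all variables are categorical, $f$ and $g$ are positive, and the working spaces are saturated. If in each stratum of $X$ the rank of $M(\beta_0)$ equals the number of levels of $U$, then $\hat\beta$ attains the bound $1/\mathcal I$. In particular, it does so at almost every law in Theorem 3(b).*

The analyst need not know which side is adequate, nor the number of latent classes. Parts (a) and (b) allow $U$, $X$ and the proxies to be continuous. The limits are pointwise in the law. Like completeness, the inequalities cannot be verified from the data alone.

Nonlinear working models are handled by plugging them into (6).

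**Proposition 1 (Nonlinear working models).** *Let $\theta=(\tau,\psi)$ and $D_\theta=q(V,X;\tau)^{\mathrm T}h(T,X;\psi)$, with square-integrable factors. Suppose that $\hat\theta\to\theta^*$ in probability and $E(AYD_{\theta^*})\ne0$. Suppose that near $\theta^*$ the function $D_\theta$ is continuously differentiable, and that it and its gradient have a square-integrable envelope. The sample version of (6) at $\hat\theta$ is consistent and asymptotically normal if either*

*(i) $q(\cdot;\tau^*)$ consists of annihilators and $\hat\tau$ is asymptotically linear; or*

*(ii) $h(\cdot;\psi^*)$ consists of annihilators and $\hat\psi$ is asymptotically linear.*

One may obtain $\hat\tau$ from the moment equations $E\{e^{-bAY}q(\tau)\otimes\chi\}=0$ when they identify $(b,\tau)$ with a Jacobian of full column rank, and $\hat\psi$ symmetrically. One may instead insert fitted bridge models into $q_0$ and $h_0$ of (4). Then $AYD_\theta=-AY$, so nondegeneracy is automatic. Proposition 1 thus covers the cases of Theorem 7 of Li et al. (2022b), under the regularity conditions implicit there.

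## 3. Numerical illustration

The calculations in this section are made directly from the population law and involve no simulation. Let $U$ be uniform on $\{1,2,3,4\}$, and let $A,Y,Z,W$ be independent given $U$, so that $\beta_0=0$. The proxies take values in $\{1,2,3\}$.

- If $U\le3$, then $A$ and $Y$ have mean $0.5$. Each proxy equals $U$ with probability $0.8$ and each other value with probability $0.1$.
- If $U=4$, then $A$ and $Y$ have mean $0.9$, and the proxies are uniform.

The $(A,Y)$ cells $(0,0),(0,1),(1,0),(1,1)$ have probabilities $0.19,0.21,0.21,0.39$. Every block $P_{ay}$ is positive definite, so both completeness conditions of §2.2 hold. Each proxy is uniform within every cell, so the unique solutions of the observed bridge equations are constant in each arm. With saturated models, all three estimators of Li et al. (2022b) therefore converge to the crude log odds ratio, $\log(247/147)\approx0.52$.

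In contrast, $M(b)$ has rank $4$ at $b=0$, rank $5$ at the crude value, and rank $6$ elsewhere. Here $(r_q,k_q)=(2,1)$. The annihilators are $(2A-1)s(Z)$ and $(2Y-1)s(W)$ with $\sum_j s(j)=0$. By invariance under relabelling of $\{1,2,3\}$, the function $\varphi_{\rm eff}$ is a multiple of
$$\zeta=(2A-1)(2Y-1)\{3I(Z=W)-1\}.$$
We have $E(AY\zeta)=0.18375$ and $E(\zeta^2)=2.735$. Hence $\hat\beta$ is consistent and efficient, with asymptotic standard deviation about $9.0\,n^{-1/2}$.

## 4. Extensions

Identity (5) uses only the factorization (1). Subject to integrability, it holds for real-valued $A$ and $Y$ with log odds ratio function $\beta_0ay$, where $\bar q$ and $\bar h$ are integrals against $f$ and $g$. This form survives any selection probability that factorizes as $s_1(a,u,x)s_2(y,u,x)$.

An annihilator may be a function of $A$ alone, or of $Y$ alone. This suggests that a sufficiently rich treatment and outcome can replace the proxies. Fix a stratum of $X$, and suppose that $(A,Y)$ has density
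$$p(a,y)=e^{\beta_0ay}\sum_{u=1}^Kf_u(a)g_u(y)\tag{7}$$
with respect to a product $\mu\otimes\nu$ of probability measures on the line. The functions $f_u$ and $g_u$ are positive and measurable, and otherwise unknown. This is a generalized linear model with canonical link, in which each latent class has its own unrestricted baseline law and treatment law.

**Theorem 6 (Identification without proxies).**

*(a) If $\mu$ has at least $K^2+1$ support points and $\nu$ has at least $\binom{2K}{K}$, then $\beta_0$ is identified at every law in (7).*

*(b) If $\mu$ has support $\{0,\dots,K^2-1\}$ and $\nu$ has bounded support, then for every $\delta$ there is a law that satisfies (7) both with $\beta_0=0$ and with $\beta_0=\delta$.*

Part (a) covers continuous outcomes and counts with infinite support. The roles of $A$ and $Y$ may be exchanged. We do not claim that the number of outcome levels is optimal. Kitamura & Laage (2018) study identification in other nonparametric mixture regressions whose weights depend on the regressor.

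---

# Supplementary Material

## S1. Proofs of theorems

### S1.1. Proofs of Lemma 1 and Theorem 1

By Bayes' rule and Assumption 1, the odds ratio between $A$ and $Y$ given $(U,X)$ is still $e^{\beta_0}$ after selection. Therefore
$$P(a,y\mid u,x)\propto e^{\beta_0ay}P(a\mid Y=0,u,x)\,P(y\mid A=0,u,x).$$
By Assumption 2, $Z$ and $W$ are independent given $(A,Y,U,X,S=1)$, the conditional law of $Z$ is free of $Y$, and that of $W$ is free of $A$. Multiplying by these two laws gives (1). The bounds on $\omega$ hold because $1/\omega$ is an average of $e^{\beta_0ay}$. Conversely, the odds ratio and both independences can be read off from (1).

By (1), $E(e^{-\beta_0AY}q^{\mathrm T}h\mid U,X)=\omega\bar q^{\mathrm T}\bar h$, which proves (5). Equation (6) follows from
$$e^{-bAY}=1-AY+e^{-b}AY.\tag{S1}$$
∎

### S1.2. Proof of Theorem 2(a) and (b)

(a) Since $\mathcal Q\subset\mathcal N_{\beta_0}$, we have $m_q(\beta_0)\ge r_q$. Let $b\neq\beta_0$ and $q\in\mathcal N_b\cap\mathcal Q$. Subtracting the equations at $b$ and $\beta_0$ and using (S1) gives $(e^{-b}-e^{-\beta_0})Bq=0$. Hence
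$$m_q(b)\le\dim\{\mathcal N_b/(\mathcal N_b\cap\mathcal Q)\}\le\dim(\mathcal S/\mathcal Q)=k_q.$$
The outcome statement follows because (1) is symmetric in $V$ and $T$.

(b) Condition 1 is also symmetric, so assume that $r_q>k_q$. By (S1), $\mathcal N_b\cap\ker B$ does not depend on $b$. Thus $\operatorname{rank}M(b)=\dim\mathcal F-\dim\mathcal N_b$ equals a constant minus $m_q(b)$. By (a), it is minimized only at $\beta_0$.

Let $\Psi q$ be the functional $h\mapsto E(e^{-\beta_0AY}qh)$ on $\mathcal G$. In finite dimensions, the range of $\Psi$ consists of all functionals that vanish on the components of $R^{\mathrm T}\chi$. Suppose that $L^{\mathrm T}M_1R$ has no nonzero entry. Each $q\in\mathcal Q$ is a combination of the components of $L^{\mathrm T}\phi$, so $Bq=\Psi\tilde q$ for some $\tilde q\in\mathcal F$. The functional $Bq$ vanishes on $(1-Y)\mathcal G$, and so $\tilde q\in\mathcal S$. Thus $B\mathcal Q\subset\Psi\mathcal S$. Since $\Psi\mathcal Q=\{0\}$, this gives $r_q\le k_q$, a contradiction. ∎

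### S1.3. Proofs of Theorem 3 and Theorem 2(c)

Write $F_a$ and $G_y$ for the row blocks of $F$ and $G$. The columns of $F$ are positive multiples of $f(\cdot\mid u)$, so $\mathcal Q=\ker F^{\mathrm T}$. Similarly, the outcome annihilators form $\ker G^{\mathrm T}$. The counterexamples come from one construction.

**Lemma S1.** *Let $K<2d$ and $\Omega=11^{\mathrm T}+\epsilon I_d$, and let $\Lambda$ be diagonal. For $\epsilon>0$ small and $\Lambda$ close to $I_d$, consider the table proportional to*
$$\begin{pmatrix}\Omega&\Omega\\ \Omega\Lambda&\Omega\end{pmatrix}.$$
*A value $b$ is compatible if and only if $e^{-b}$ occurs at least $2d-K$ times on the diagonal of $\Lambda$.*

*Proof.* We first show that every $2d\times2d$ matrix of rank at most $K$ that is close enough to $11^{\mathrm T}$ has a positive factorization with $K$ columns. Take a singular value decomposition $E_1\Sigma E_2^{\mathrm T}$ with $K$ columns. Near $11^{\mathrm T}$, the first singular value is close to $2d$, the first singular vectors can be chosen close to positive constant vectors, and the other singular values are close to zero. Let $H$ be an orthogonal matrix with first row $K^{-1/2}1^{\mathrm T}$. Then $F=E_1\Sigma^{1/2}H$ and $G=E_2\Sigma^{1/2}H$ are positive.

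For the displayed table, $\operatorname{rank}M(b)=d+\operatorname{rank}(e^{-b}I-\Lambda)$. This is at most $K$ exactly under the stated condition. In that case $e^{-b}$ is close to $1$, so the first paragraph applies. ∎

*Theorem 3(a).* Let $d_0$ and $d_1$ be the ranks of $P_{00}=F_0G_0^{\mathrm T}$ and $P_{11}$. The map $q\mapsto F^{\mathrm T}q$ sends $\mathcal S$ into $\ker G_0$ and has kernel $\mathcal Q$. Hence $k_q\le K-d_0$.

Split $q$ into its two arms $q^{(0)}$ and $q^{(1)}$. A vector $q^{(1)}$ extends to an annihilator exactly when $F_1^{\mathrm T}q^{(1)}$ lies in the range of $F_0^{\mathrm T}$. This imposes at most $K-d_0$ linear constraints. As $Bq$ is represented by $P_{11}^{\mathrm T}q^{(1)}$, we get $r_q\ge d_1-(K-d_0)$.

The hypothesis therefore gives $r_q>k_q$ in every representation of the table, and Theorem 2(a) and (b) apply.

If $3d/2\le K<2d$, then $2(2d-K)\le d$. In Lemma S1 we can then let two distinct diagonal entries each occur $2d-K$ times. If $d_Z\ne d_W$, split one level of the appropriate proxy by independent randomization. This preserves both representations and all block ranks. The case $K\ge2d$ follows from (d).

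*Theorem 3(b).* If $K\le d$, then $d_0=d_1=K$ almost everywhere, and (a) applies. Let $d<K<2d$ and $\kappa=2d-K$. Let $N(t)$ be $FG^{\mathrm T}$ with its lower right block multiplied by $t$, so that $M(b)=N(e^{\beta_0-b})$. A superscript $\circ$ denotes restriction to the first $d$ levels of each proxy.

The nullity of $N^\circ(t_0)$ is at most the order to which $\det N^\circ(t)$ vanishes at $t_0$. Indeed, in a basis that includes the null vectors, each corresponding column is divisible by $t-t_0$. The determinant has degree at most $d$, and so
$$\det N^\circ(t)=(t-1)^\kappa\pi(t),$$
where $\pi$ has degree at most $K-d$ and its coefficients are polynomials in $(F^\circ,G^\circ)$.

Consider the requirement that $\pi$ have degree $K-d$, have simple roots, and satisfy $\pi(1)\ne0$. It says that a certain polynomial in $(F^\circ,G^\circ)$ does not vanish. It holds for any real factorization of the rank-$K$ matrix
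$$\begin{pmatrix}I&I\\ \Lambda&I\end{pmatrix},\qquad\Lambda=\operatorname{diag}(\underbrace{1,\dots,1}_{\kappa},2,\dots,K-d+1),$$
for which $\det N^\circ(t)=\det(tI-\Lambda)$. So that polynomial is not identically zero, and the requirement holds almost everywhere. Then $N^\circ(1)$, $N(1)$, $F^\circ$ and $G^\circ$ have rank $K$, and $\operatorname{rank}N(t)\ge2d-1$ for $t\neq1$. If $K\le2d-2$, this exceeds $K$.

Now let $K=2d-1$ and, by symmetry, $d_Z>d_W$, so that $G^\circ=G$. At each real root $t$ of $\pi$, the null space of $N^\circ(t)$ is spanned by one vector $h$. We have $G^{\mathrm T}h\ne0$. Otherwise the affine function $N^\circ(\cdot)h$ would vanish at both $1$ and $t$, and the determinant would vanish identically. An additional row $e^{\mathrm T}$ of $F_0$ satisfies $e^{\mathrm T}G^{\mathrm T}h\ne0$ at all these roots, unless $e$ lies in a finite union of hyperplanes. By Fubini's theorem, almost every law has $\operatorname{rank}N(t)=2d>K$ for all $t\ne1$.

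In both cases $\beta_0$ is the only compatible value and the only minimizer of the rank. Suppose finally that $L^{\mathrm T}M_1R=0$. The null vectors of $N^\circ(1)$ are those of $F^{\circ\mathrm T}$ and $G^{\circ\mathrm T}$, and padded with zeros they are null vectors of $N(1)$. In bases adapted to these null spaces,
$$N^\circ(1+s)=\begin{pmatrix}C+O(s)&O(s)\\O(s)&0\end{pmatrix},$$
with $C$ invertible of order $K$. The determinant is then $O(s^{2\kappa})$, which contradicts $\pi(1)\ne0$.

*Theorem 3(c).* Every compatible value gives a root of $\det N(t)$, which almost everywhere is a nonzero polynomial of degree $d$. In Lemma S1 take distinct diagonal entries, one of them equal to $1$, and let $(F,G)$ be positive factors of the displayed matrix. For all nearby factors, $\det N(t)$ has $d$ simple real roots close to $1$. At each root, $N(t)$ is singular and close to $11^{\mathrm T}$. By the proof of Lemma S1, it has a positive factorization with $2d-1$ columns.

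*Theorem 3(d).* Say $d_W=d$. Given $b$, put $G=I_{2d}+\epsilon11^{\mathrm T}$ and $F=M(b)G^{-1}$. Both are positive for small $\epsilon>0$. Splitting classes gives any larger $K$.

*Theorem 2(c).* Use Lemma S1 with $d=r+k$, $K=r+2k$, and two distinct diagonal entries that each occur exactly $r$ times. Take saturated working spaces. In each of the two representations $F$ has rank $K$, so $\dim\mathcal Q=2d-K=r$. Invertibility of $P_{00}$ and $P_{11}$ shows that $\dim\mathcal S=d$ and that $B$ is injective on $\mathcal S$. Hence $(r_q,k_q)=(r,k)$. The outcome side is identical. ∎

### S1.4. Proof of Theorem 4

By the projection theorem, $\mathcal I$ is the squared norm of the projection of $AY$ on the space of square-integrable $\varphi(O)$ that satisfy
$$E(\varphi\mid V,U,X)=0,\qquad E(\varphi\mid T,U,X)=0.\tag{S2}$$
For $\mathcal I_g$ only the first constraint is imposed, and for $\mathcal I_f$ only the second.

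Let $\mu$ and $\nu$ be the dominating measures of $f$ and $g$. By (1), the full law has a density with respect to $\mu\otimes\nu\otimes P_{U,X}$ that is bounded away from zero and infinity. The two measures therefore have the same null sets and equivalent $L^2$ norms. Put $D=e^{\beta_0AY}\varphi$. The first constraint in (S2) says that $\int D(v,t,x)\,g(dt\mid u,x)=0$ almost everywhere. By Fubini's theorem, it holds exactly when $D(v,\cdot,\cdot)$ is an outcome annihilator for almost every $v$. Similarly, the second holds exactly when $D(\cdot,t,\cdot)$ is a treatment annihilator for almost every $t$.

Take a countable dense set of outcome annihilators. For each $x$, apply the Gram–Schmidt procedure in $L^2(\nu)$, leaving zero residuals equal to zero. This gives measurable annihilators $h_1,h_2,\dots$ whose nonzero sections $h_j(\cdot,x)$ are orthonormal. By passing to almost surely convergent subsequences, we see that every outcome annihilator has almost all its sections in the closed span of the $h_j(\cdot,x)$. Construct $q_1,q_2,\dots$ in the same way.

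Under the first constraint, $D=\sum_jc_j(V,X)h_j$ in $L^2$. Conversely, every square-integrable product $c(V,X)h$ with $h$ an annihilator satisfies that constraint. So $\mathcal I_g>0$ if and only if $E\{AYc(V,X)h\}\neq0$ for some such product. This forces $E(AYh\mid V,X)\not\equiv0$. For the converse, take $c$ to be the sign of that conditional mean. This proves (a) for $\mathcal I_g$, and the statement for $\mathcal I_f$ follows by symmetry.

Under both constraints, $D(\cdot,\cdot,x)$ is fixed by the projections on the two spans, which act on different arguments. Hence $D=\sum_{i,j}c_{ij}(X)q_ih_j$ in $L^2$. Each $c_{ij}(X)q_i$ is a treatment annihilator, so $\varphi\in\mathcal E$. Conversely, every generator of $\mathcal E$ satisfies (S2). Thus (S2) defines $\mathcal E$, which proves (b). ∎

### S1.5. Proof of Theorem 5

By Theorem 2(b) we may assume Condition 1. Let $\rho=\operatorname{rank}M(\beta_0)$.

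*Step 1: consistency of $\hat\rho$ and $\tilde\beta$.* Each $\Delta_j$ is Lipschitz with constant $1$, and by (S1), $\sup_{b\in\Theta}\|\hat M(b)-M(b)\|=O_p(n^{-1/2})$. For $j<\rho$, the continuous function $\Delta_j\{M(b)\}$ has a positive minimum on $\Theta$. Also $\Delta_\rho\{\hat M(\beta_0)\}=O_p(n^{-1/2})$. Hence $\hat\rho=\rho$ with probability tending to one, and
$$\Delta_\rho\{\hat M(\tilde\beta)\}=O_p(n^{-1/2}).\tag{S3}$$
Since $\Delta_\rho\{M(b)\}$ vanishes only at $\beta_0$, compactness gives $\tilde\beta\to\beta_0$ in probability.

*Step 2: rates.* Let $\epsilon_n=\|\hat M(\tilde\beta)-M(\beta_0)\|=O_p(n^{-1/2}+|\tilde\beta-\beta_0|)$. We have $\|\hat L^{\mathrm T}\hat M(\tilde\beta)\|=\Delta_\rho\{\hat M(\tilde\beta)\}\le\epsilon_n$, and so $\|\hat L^{\mathrm T}M(\beta_0)\|\le2\epsilon_n$. Thus $(I-LL^{\mathrm T})\hat L=O_p(\epsilon_n)$, and similarly for $\hat R$. Multiplying $\hat L$ and $\hat R$ on the right by orthogonal matrices changes neither $\hat\beta$ nor the variance estimator. We may therefore assume that $\hat L-L$ and $\hat R-R$ are $O_p(\epsilon_n)$. Then
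$$\hat L^{\mathrm T}M(\beta_0)\hat R=(\hat L-L)^{\mathrm T}M(\beta_0)(\hat R-R)=O_p(\epsilon_n^2).\tag{S4}$$
By (S1), (S3) and (S4),
$$O_p(n^{-1/2})=\hat L^{\mathrm T}\hat M(\tilde\beta)\hat R=(e^{-\tilde\beta}-e^{-\beta_0})\{L^{\mathrm T}M_1R+o_p(1)\}+O_p(n^{-1/2}+\epsilon_n^2).$$
As $L^{\mathrm T}M_1R\ne0$ and $\tilde\beta$ is consistent, both $\tilde\beta-\beta_0$ and $\epsilon_n$ are $O_p(n^{-1/2})$. Using (S4) again,
$$\mathbb P_n\hat\xi(\beta_0)=\mathbb P_n\xi+O_p(n^{-1}),\qquad E(\xi)=0.\tag{S5}$$

*Step 3: the weights.* Let $\Sigma=E(\xi\xi^{\mathrm T})$ and $\delta=E(AY\xi)$. Condition 1 gives $\delta\ne0$. Also $\delta$ lies in the range of $\Sigma$, because $v^{\mathrm T}\xi=0$ almost surely implies $v^{\mathrm T}\delta=0$. With $c=\Sigma^+\delta$, we have $\varphi=c^{\mathrm T}\xi$ and $E(\varphi^2)=c^{\mathrm T}\delta>0$.

By Step 2 and the moment condition, the sample versions $\hat\Sigma$ and $\hat\delta$ used in $\hat c$ have errors $O_p(n^{-1/2})$. Write $c=\Sigma w$ and $\lambda=n^{-1/4}$. Then
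$$\hat c-c=(\hat\Sigma+\lambda I)^{-1}\{\hat\delta-\hat\Sigma c-\lambda(\Sigma-\hat\Sigma)w-\lambda\hat\Sigma w\}=O_p(n^{-1/2}/\lambda+\lambda)=o_p(1).$$

*Step 4: conclusion.* By (S1), the equation for $\hat\beta$ is
$$(1-e^{\beta_0-\hat\beta})\,\hat c^{\mathrm T}\mathbb P_n\{AY\hat\xi(\beta_0)\}=\hat c^{\mathrm T}\mathbb P_n\hat\xi(\beta_0).$$
The second factor on the left tends to $E(\varphi^2)$. By (S5), the right side is $\mathbb P_n\varphi+o_p(n^{-1/2})$. A unique solution therefore exists with probability tending to one, and it has the expansion in (a). The statistic in (b) tends to $c^{\mathrm T}\Sigma c=E(\varphi^2)$.

In (c), the factors $F$ and $G$ have full column rank in each stratum. The left and right null vectors of $M(\beta_0)$ are then exactly the annihilators. So the components of $\xi$ span $\mathcal E$, and $\varphi=\varphi_{\rm eff}$ by Theorem 4(b). By (S2), the influence function has covariance one with the score of every path in §2.5. Le Cam's third lemma then gives regularity along those paths. ∎

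### S1.6. Proof of Proposition 1

By symmetry assume (i). Put $\ell(\theta)=E(e^{-\beta_0AY}D_\theta)$. Dominated convergence shows that $\ell$ is continuously differentiable near $\theta^*$. By (5), $\ell(\tau^*,\psi)=0$ for every $\psi$, and so
$$\ell(\hat\theta)=\{\partial_\tau\ell(\theta^*)+o_p(1)\}(\hat\tau-\tau^*).$$
The functions $e^{-\beta_0AY}D_\theta$ are Lipschitz in $\theta$ with a square-integrable constant. They form a Donsker class, and the empirical process is asymptotically equicontinuous at $\theta^*$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24). Therefore
$$\mathbb P_n(e^{-\beta_0AY}D_{\hat\theta})=\mathbb P_n(e^{-\beta_0AY}D_{\theta^*})+\partial_\tau\ell(\theta^*)(\hat\tau-\tau^*)+o_p(n^{-1/2}),$$
which is asymptotically linear with mean zero. By (S1), the plug-in estimator $\hat\beta$ equates the left side to $(e^{-\beta_0}-e^{-\hat\beta})\mathbb P_n(AYD_{\hat\theta})$. The last factor has a nonzero limit, and the delta method completes the proof. ∎

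### S1.7. Proof of Theorem 6

(a) Suppose that two representations have parameters differing by $\delta\ne0$. In vector notation,
$$\tilde f(a)^{\mathrm T}\tilde g(y)=e^{\delta ay}f(a)^{\mathrm T}g(y)$$
almost everywhere. By Fubini's theorem, there are distinct $a_1,\dots,a_J$ with $J=K^2+1$ at which this holds for all $y$ in a set $\mathcal Y$ of full $\nu$-measure. The set $\mathcal Y$ has at least $\binom{2K}{K}$ points.

We first replace $g$ and $\tilde g$ by analytic functions. Let $\Gamma(y)$ be the $J\times2K$ matrix with rows $(\tilde f(a_j)^{\mathrm T},-e^{\delta a_jy}f(a_j)^{\mathrm T})$, and let $\rho$ be its largest rank over real $y$. Choose a minor of order $\rho$ that is not identically zero. By Laplace expansion along its columns from the second group, this minor is a combination of at most $\binom{2K}{K}$ real exponentials in $y$. By Rolle's theorem, it has fewer than $\binom{2K}{K}$ real zeros. So it is nonzero at some $y_0\in\mathcal Y$.

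Near $y_0$ the rank of $\Gamma(y)$ is constant. Cramer's rule gives an analytic vector $(\tilde\gamma(y),\gamma(y))\in\ker\Gamma(y)$ on an interval around $y_0$, with value $(\tilde g(y_0),g(y_0))$ at $y_0$.

Let $\mathcal V$ and $\mathcal W$ be the spans of the components of $\tilde\gamma$ and $\gamma$. Let them have bases $v_1,\dots,v_m$ and $w_1,\dots,w_l$, where $m,l\le K$. The function $f(a_j)^{\mathrm T}\gamma$ belongs to $\mathcal W$ and is positive at $y_0$. Its product with $e^{\delta a_jy}$ belongs to $\mathcal V$. Hence
$$\mathcal V\cap e^{sy}\mathcal W\ne\{0\}\qquad(s=\delta a_1,\dots,\delta a_J).\tag{S6}$$

Linearly independent analytic functions have a Wronskian that is not identically zero. Choose $y_1$ at which the Wronskians of both bases are nonzero. Near $y_1$, let $\mathcal L$ be the monic linear differential operator of order $m$ whose kernel is $\mathcal V$. Then
$$z_i(s,y)=e^{-sy}\mathcal L(e^{sy}w_i)=s^mw_i(y)+(\text{terms of lower degree in }s).$$
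The Wronskian of $z_1,\dots,z_l$ at $y_1$ is therefore a polynomial in $s$ of degree exactly $ml$. By (S6), the $z_i$ are linearly dependent at each $s=\delta a_j$, so this polynomial has $J$ distinct roots. Thus $K^2+1\le ml\le K^2$, a contradiction.

(b) Write $a=Ki(a)+j(a)$ with $0\le i(a),j(a)<K$, and take
$$p(a,y)\propto e^{\delta Ki(a)y}=e^{\delta ay}e^{-\delta j(a)y}.$$
Each of $e^{\delta Ki(a)y}$ and $e^{-\delta j(a)y}$ has the form $f(a)^{\mathrm T}g(y)$. Here $f(a)$ is a coordinate vector of $\mathbb R^K$, and the components of $g$ are bounded away from zero and infinity on the support of $\nu$. Replace $f$ by $(I+\epsilon11^{\mathrm T})f$ and $g$ by $(I+\epsilon11^{\mathrm T})^{-1}g$. The product is unchanged, and both factors are positive for small $\epsilon>0$. This gives representations (7) with $\beta_0=0$ and with $\beta_0=\delta$. ∎
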